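# On the Redundant Parameters of Multinomial Processing Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multinomial processing tree (MPT) model may have more parameters than its family of distributions has dimensions. The minimum description length complexity of such a model is customarily evaluated by passing to an equivalent, identified model. This paper asks whether that passage can be made within the class of trees. In general it cannot. We determine exactly when it can for three classes of linear constraints, and we give an identified tree for an order constraint that was believed to have none. We then prove that redundant parameters can nevertheless be removed. Every model of dimension $d$ whose category probabilities stay away from zero is equivalent to a tree with exactly $d$ parameters, and this tree can be made identified outside a set of distributions of arbitrarily small Fisher volume. The condition on zeros cannot be dropped: there are two-dimensional models with three categories that require arbitrarily many parameters.

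## Introduction

Multinomial processing tree (MPT) models explain categorical responses by sequences of latent events (Batchelder & Riefer, 1999). Quite different trees can describe the same distributions, and the choice among them matters in model selection. The Fisher information approximation (FIA; Rissanen, 1996) assigns to a model with $S$ parameters, at sample size $N$, the complexity

$$C_{\mathrm{FIA}}=\frac S2\ln\frac N{2\pi}+\ln\int\sqrt{|I(\theta)|}\,d\theta , \tag{1}$$

where $I$ is the Fisher information matrix. This formula presupposes that the model is identified.

Wu, Myung and Batchelder (2010) therefore define the complexity of a non-identified model through an equivalent, identified one. Their Proposition 1 supplies an instance: a source monitoring tree with five parameters is equivalent to a tree with four. Since their formula for $I$ and their Monte Carlo algorithm operate on trees, it is natural to ask whether this instance is typical. Does every tree have an identified equivalent that is again a tree? If not, can its redundant parameters at least be removed?

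A small example shows that the two questions differ. The $2\times3$ probability tables with uniform margins form a hexagon. This is an MPT model, because a tree can select one of the six vertices and respond accordingly. The model has two degrees of freedom, yet we shall see that every tree for it needs three parameters. If an arbitrarily small, fixed probability of guessing uniformly is added, two parameters suffice. Even then, no tree for the model is identified.

Earlier work on MPT models offers tests for redundancy in a given tree (Schmittmann, Dolan, Raijmakers & Batchelder, 2010) and reparameterizations for particular constraints. Knapp and Batchelder (2004) absorb non-overlapping linear orders without adding parameters. Klauer, Singmann and Kellen (2015) represent linear constraints by mixtures of vertices and seek non-redundant versions case by case. For one order on four categories they believed that none exists.

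Related work in real algebraic geometry concerns images of closed balls. Fernando and Ueno (2023) ask for the smallest dimension of a ball that maps polynomially onto a given set. They attain the dimension of the set for suitable unions of convex polyhedra, and use one extra variable for more general unions. Fernando (2024) treats one-dimensional sets. Carbone and Fernando (2023) attain the dimension of the set in general with Nash maps, that is, analytic semialgebraic maps, which trees cannot express. Our Proposition 5 attains it with polynomials, for every polynomial image of a cube and in every codimension. The last point matters because most MPT models of interest have empty interior in the probability simplex.

The next section fixes the definitions. We then study identification, and afterwards the number of parameters. A section on computation returns to Equation (1). Three algebraic lemmas are proved in the Appendix.

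## BMPT Models, Equivalence and Identification

*Trees and Their Families*

A binary MPT (BMPT) model, or *tree*, is a finite full binary tree with one of $J$ categories at each leaf. Each other node carries either a parameter $\theta_s$ or a fixed number in $(0,1)$, which is the probability of moving to its upper child. Parameters and categories may be repeated. Each category probability $p_j(\theta)$ is thus a sum of terms

$$c\prod_{s=1}^S\theta_s^{a_s}(1-\theta_s)^{b_s},\qquad c>0. \tag{2}$$

We write $\mathbf p=(p_1,\dots,p_J)$, and $\Lambda_J$ for the probability simplex.

**Definition 1** (family). *The family of a tree is $M=\mathbf p([0,1]^S)$. Trees with the same family are equivalent. The dimension $d$ of the model is that of $M$, which is the generic rank of the Jacobian of $\mathbf p$. The model is positive if no member of $M$ has a zero coordinate.*

We assume $d\ge1$. Any model becomes positive when a fixed rate of uniform guessing is added. Trees that have the same image of the open cube also have the same family, so our negative results apply under that convention as well.

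Every convex polytope $M\subset\Lambda_J$ is the family of a tree that selects a vertex and then responds according to it. This tree maps the open cube onto the relative interior of $M$. It has redundant parameters unless $M$ is a simplex.

**Definition 2** (identified). *A tree is identified if $\mathbf p$ is injective outside a null set of parameter values. A tree whose family is a polytope is strictly identified if $\mathbf p$ maps $(0,1)^S$ bijectively onto the relative interior of that polytope.*

The first notion is the one that Equation (1) requires. It forces $S=d$: if $S>d$, then $\mathbf p$ is a projection in suitable coordinates near a generic point, and Fubini's theorem excludes injectivity off a null set.

*Positive Polynomials Are Trees*

We use a standard observation from the simulation of coins (e.g., Mossel & Peres, 2005). *Every polynomial map from $[0,1]^d$ into the relative interior of $\Lambda_J$ is the map $\mathbf p$ of a tree with $d$ parameters.*

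Indeed, expand the map in the Bernstein basis of degree $n$ in each variable. As $n$ grows, the coefficient with index $k$ differs from the value at $k/n$ by a uniformly vanishing amount. For large $n$ the coefficients are therefore probability vectors. The tree branches $n$ times on each parameter, and then uses fixed numbers to respond according to the coefficient indexed by the counts of upper branches.

## Theoretical Investigation of Parameter Redundancy

*An Obstruction to Identification*

**Proposition 1.** *Suppose a polytope $M$ of dimension $d$ is the family of an identified tree. Then $M$ has at most $2d$ facets. Moreover, some of its facets can be matched in disjoint pairs so that every set of facets with empty intersection contains a matched pair.*

*Proof.* Let $Q=[0,1]^d$, and regard $\mathbf p$ as a map into the affine hull of $M$. Almost every point of $M$ has exactly one preimage.

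We claim that $\partial M\subset\mathbf p(\partial Q)$. Otherwise some ball about a point of $\partial M$ misses $\mathbf p(\partial Q)$. The Brouwer degree of $\mathbf p$ is constant on this ball, and is zero because the ball leaves $M$. By Sard's theorem, almost every point of the ball then has an even number of preimages, a contradiction.

Hence for each facet $F$ of $M$ there is a facet $C_F$ of $Q$ such that $\mathbf p(C_F)\cap F$ has dimension $d-1$. The affine equation of $F$, composed with $\mathbf p$, vanishes on a full-dimensional subset of $C_F$, and so on all of it. Thus $\mathbf p(C_F)\subset F$, and $F\mapsto C_F$ is injective. This gives the bound $2d$.

Match $F$ with $F'$ when $C_F$ and $C_{F'}$ are opposite. Facets of a cube have a common point unless two of them are opposite, which proves the second assertion. $\square$

In particular, no hexagon has an identified tree, however large a tree is allowed.

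*A Construction of Identified Trees*

Call a polytope *of product type* if the boundary of its polar can be triangulated, without new vertices, as a join of boundaries of simplices. Every polytope combinatorially equivalent to a product of simplices is of this type.

**Proposition 2.** *Every polytope $M\subset\Lambda_J$ of product type is the family of a strictly identified tree.*

The proof begins with a rational parameterization modeled on the correspondence between randomized policies and state-action frequencies (Derman, 1970). A finite tree then approximates it closely enough to inherit its bijectivity.

*Proof.* Let $M$ have $m$ facets. Their slack variables identify $M$ with $\{z\ge0:Az=b\}$, where $A$ has $r=m-d$ independent rows. The join divides the facets into $r$ groups, and we write $z_{ia}$ for the slack of facet $a$ in group $i$. The maximal simplices of the triangulation are the complements of the *transversals* $\sigma$, which select one facet from each group.

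The $d$ facets outside $\sigma$ have independent normals and meet in a vertex $v_\sigma$ of $M$. Hence the square submatrix $A_\sigma$, with columns ordered by group, has determinant $\kappa_\sigma\ne0$.

Suppose $\sigma$ and $\sigma'$ differ only by selecting $a$ and $a'$ in group $i$. The normals of these two facets lie on opposite sides of the hyperplane spanned by the $d-1$ normals outside $\sigma\cup\sigma'$. A direction orthogonal to that hyperplane gives $\zeta\in\ker A$, supported on $\sigma\cup\sigma'$, with $\zeta_{ia}\zeta_{ia'}<0$. Since $\zeta_{ia}\kappa_\sigma+\zeta_{ia'}\kappa_{\sigma'}=0$, the two determinants have the same sign. After rescaling one equation, we may thus assume $0<\kappa_\sigma<1$ for all $\sigma$.

Let $x=(x_{ia})$ consist of one positive probability vector for each group, and put $x^\sigma=\prod_i x_{i\sigma_i}$. Let $A_x$ have columns $\sum_a x_{ia}A_{ia}$, so that $\kappa(x)=\det A_x=\sum_\sigma x^\sigma\kappa_\sigma$. Define

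$$\rho(x)=\frac1{\kappa(x)}\sum_\sigma x^\sigma\kappa_\sigma v_\sigma .$$

Cramer's rule and multilinearity give $z_{ia}(\rho(x))=x_{ia}(A_x^{-1}b)_i$.

For $z$ in the relative interior of $M$, let $\psi(z)_{ia}=z_{ia}/\sum_{a'}z_{ia'}$. The group totals $y$ of $z$ solve $A_{\psi(z)}y=b$, so $\rho(\psi(z))=z$. In particular each slack is positive at some $v_\sigma$. Thus $\rho(x)$ is always interior, and $\psi(\rho(x))=x$. Hence $\psi$ is a bijection.

Now build the tree. Draw $\sigma$ with probability $x^\sigma$, using one saturated tree per group. This takes $d$ parameters, which correspond bijectively to $x$. Accept the draw with the fixed probability $\kappa_\sigma$, and otherwise draw again. After $n$ rejections, accept the next draw unconditionally. Respond according to the accepted $v_\sigma$. The resulting distribution is

$$\mathbf p_n(x)=\frac1{\kappa(x)}\sum_\sigma x^\sigma\kappa_\sigma(1+\varepsilon_\sigma)v_\sigma,\qquad \varepsilon_\sigma=(1-\kappa(x))^n\left(\frac{\kappa(x)}{\kappa_\sigma}-1\right).$$

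Use the coordinates $t_{ia}=\ln(x_{ia}/x_{i1})$, $a\neq1$, which range over $\mathbb R^d$. As $n\to\infty$, each $\varepsilon_\sigma$ and its gradient tend to zero uniformly in $t$. Furthermore,

$$\frac{z_{ia}(\mathbf p_n(x))}{z_{ia}(\rho(x))}=1+\sum_\sigma w_\sigma\varepsilon_\sigma ,$$

where the probability weights $w_\sigma$ are proportional to $x^\sigma\kappa_\sigma z_{ia}(v_\sigma)$. These weights have bounded gradients in $t$, because each $\ln x^\sigma$ does.

It follows that $\psi\circ\mathbf p_n$, written in the coordinates $t$, is the identity plus a map whose Lipschitz constant tends to zero. For large $n$ it is a bijection of $\mathbb R^d$ by the contraction principle. $\square$

The triangular bipyramid, which is of product type, admits a much smaller tree. One such bipyramid is the constraint $p_1,p_2\ge p_3,p_4$ in $\Lambda_4$. This is pattern VII of Klauer et al. (2015), for which they believed that no exhaustive representation with three non-redundant parameters exists (note to Table 2 of the preprint). Assign weights to its vertices as follows.

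| Vertex | Weight |
|---|---|
| $(1,0,0,0)$ | $\lambda_1=\theta_1(1-\theta_3)$ |
| $(0,1,0,0)$ | $\lambda_2=\theta_2(1-\theta_1)$ |
| $(1,1,1,1)/4$ | $\lambda_3=\theta_3(1-\theta_2)$ |
| $(1,1,1,0)/3$ | $\lambda_4=\theta_1\theta_2\theta_3$ |
| $(1,1,0,1)/3$ | $\lambda_5=(1-\theta_1)(1-\theta_2)(1-\theta_3)$ |

These weights come from a partition of the eight outcomes of three binary branchings, and they satisfy $\lambda_1\lambda_2\lambda_3=\lambda_4\lambda_5$. Two positive weight vectors with the same mixture differ by a multiple of $(1,1,4,-3,-3)$, which moves the two sides of this equation in opposite directions. So the mixture determines $\lambda$. In turn $\theta_1=(\lambda_1+\lambda_4)/(1-\lambda_3)$, and cyclically, so the map is injective on the open cube.

On each facet of the cube, one of $\lambda_1,\lambda_2,\lambda_3$ and one of $\lambda_4,\lambda_5$ vanish, so boundary goes to boundary. The image of the open cube is therefore closed in the interior of the bipyramid, and it is open by invariance of domain. Hence the tree is strictly identified.

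*Which Constraints Admit an Identified Tree*

A polytope is *simple* if each vertex lies on exactly $d$ facets, as happens for inequalities in general position.

**Proposition 3.** *Let $M\subset\Lambda_J$ be a polytope of dimension $d$.*

1. *If $d\le3$, then $M$ has an identified tree if and only if it has at most $2d$ facets and no two-dimensional face with more than four sides. The tree can then be chosen strictly identified.*
2. *If $M$ is simple, of any dimension, then it has a strictly identified tree if and only if it is combinatorially a product of simplices.*

*Proof.* For $d\le2$ both parts follow from Propositions 1 and 2.

Let $d=3$, and suppose an identified tree exists. There are at most six facets, so none has more than five sides. Suppose $F_0$ is a pentagon, with neighbors $F_1,\dots,F_5$ in cyclic order. We may assume that $F_0$ is matched with none of $F_2,\dots,F_5$. Both $F_0\cap F_2\cap F_4$ and $F_0\cap F_2\cap F_5$ are empty. Thus $F_2$ is matched with both $F_4$ and $F_5$, which is impossible.

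Conversely, the only triangulated 2-spheres with four or five vertices are joins of boundaries of simplices, so polyhedra with four or five facets are of product type. Of the seven combinatorial types with six facets, exactly four have no pentagon (Federico, 1975). Their polar graphs are the triangular prism with zero, one, two or three of the diagonals that complete it to an octahedron. Adding the remaining diagonals shows that all four are of product type, and Proposition 2 applies.

For part 2, sufficiency is again Proposition 2. Suppose $\mathbf p$ is strictly identified. It is then a homeomorphism between the interiors of $Q=[0,1]^d$ and $M$, so it maps $\partial Q$ to $\partial M$ with degree $\pm1$. On each facet of $Q$ the product of the slacks of $\mathbf p$ vanishes, so one of these polynomials vanishes identically there. Label each facet of $Q$ with a facet of $M$ containing its image. For a corner $c$ of $Q$, let $L(c)$ be the set of labels of the facets at $c$. Its members share the point $\mathbf p(c)$.

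We claim that the set of facets at any vertex $v$ of $M$ equals some $L(c)$. Otherwise, since $M$ is simple, each intersection $\bigcap L(c)$ contains a point other than $v$. Interpolate these points multilinearly. The resulting map omits $v$ and sends each facet of $Q$ into its label. On $\partial Q$ it is joined to $\mathbf p$ by a straight-line homotopy within $\partial M$, so the degree is zero, a contradiction.

Thus a set of facets of $M$ has a common point exactly when it lies in some $L(c)$. Form a multigraph on the facets of $M$ with one edge for each $s$, joining the labels of $\theta_s=0$ and $\theta_s=1$. A set lies in some $L(c)$ exactly when its members can be given distinct incident edges. Within a connected component this is possible for every proper subset, as one sees by rooting a spanning tree at an omitted node. It is possible for the whole component exactly when the component has a cycle.

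The boundary complex of the polar of $M$ is therefore a join, in which acyclic components contribute boundaries of simplices and the others contribute full simplices. A sphere is not a cone, so no full simplex occurs. Hence $M$ is combinatorially a product of simplices. $\square$

We next consider overlapping order constraints. A *two-level order* divides the parameters into lower and upper ones, and imposes $\theta_a\le\theta_c$ along the edges of a bipartite graph. We impose it on the model with one binomial condition per parameter, the conditions being joined by fixed probabilities. The family is then an affine copy of the constrained parameter region.

**Proposition 4.** *A two-level order has an identified tree if and only if every connected component of its graph contains at most one cycle. The tree can then be chosen strictly identified.*

*Proof.* Consider a component with $k$ nodes and $e\ge1$ edges. It contributes $k+e$ facets, of the forms $\theta_a=0$, $\theta_c=1$ and $\theta_a=\theta_c$ (Stanley, 1986). For each edge, its three associated facets have empty intersection and so contain a matched pair. Different edges give different pairs, since their triples share at most one facet. Matched pairs are disjoint, so $2e\le k+e$. Hence there is at most one cycle.

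For the converse, first take a cycle, with constraints $a_i\le c_i$ and $a_{i+1}\le c_i$ and indices modulo $n$. Introduce parameters $u_i,v_i\in(0,1)$ and set

$$c_i=\sum_{k=0}^{n-1}(1-v_{i+k})\prod_{l=0}^{k-1}v_{i+l}u_{i+l+1},\qquad a_i=u_ic_i .$$

Each of these is the success probability of a finite tree, which can be substituted for the corresponding node. With $\tau=1-\prod_i u_iv_i$, telescoping gives

$$c_i=v_iu_{i+1}c_{i+1}+(1-v_i)\tau . \tag{3}$$

Applying (3) to the largest $c_i$ shows that all $c_i<\tau$. It follows that $0<a_{i+1}<c_i<1$, so all constraints hold strictly.

Given a point satisfying the constraints strictly, we must take $u_i=a_i/c_i$ and $v_i=(\tau-c_i)/(\tau-a_{i+1})$, where $\tau\in(\max_i c_i,1)$ solves

$$1-\tau=\prod_i u_i\,\frac{\tau-c_i}{\tau-a_{i+1}} .$$

The left side decreases to zero and the right side increases from zero, so there is exactly one solution. These parameters do reproduce the point, because the linear system (3) has determinant $\tau\neq0$.

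An acyclic component is instead started from one free parameter. Each remaining parameter is adjacent to a single parameter $\theta$ already treated. Following Knapp and Batchelder (2004), we write it as $u\theta$ or $\theta+u(1-\theta)$ with a new parameter $u$. $\square$

Thus $\theta_1,\theta_2\le\theta_3,\theta_4$ has an identified tree, whereas $\theta_1,\theta_2\le\theta_3,\theta_4,\theta_5$ has none.

*Removing Redundant Parameters*

We now allow arbitrary models and ask only that the number of parameters equal the dimension. Fixing some of the parameters need not achieve this. If all but two parameters of the mixture tree for a hexagon are fixed, the remaining map is bilinear, and its image lies in the convex hull of four points. A curved slice of the parameter space, however, always succeeds.

**Proposition 5.** *Let $\mathbf p:\mathbb R^S\to\mathbb R^J$ be any polynomial map, and let $M=\mathbf p([0,1]^S)$ have dimension $d\ge1$. There is a polynomial map $\Gamma:[0,1]^d\to[0,1]^S$ such that $\mathbf p\circ\Gamma$ maps a compact subset of $(0,1)^d$ onto $M$. Consequently, every positive BMPT model of dimension $d$ is equivalent to a tree with exactly $d$ parameters.*

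Plain polynomial approximation would lose points of $M$ near its boundary and its singularities. The proof avoids this by interpolating exactly along certain hypersurfaces and approximating only elsewhere.

*Proof.* The polynomial $\chi(t)=t(3-4t)^2$ maps both $[0,1]$ and $[\frac14,\frac34]$ onto $[0,1]$. Put

$$f=\mathbf p\circ(\chi,\dots,\chi),\qquad K=[\tfrac14,\tfrac34]^S,\qquad U=(0,1)^S,$$

so that $f(K)=f(U)=M$. It suffices to find a polynomial map $G$ from a $d$-dimensional box into $U$ such that $f\circ G$ maps a compact subset of the interior onto $M$.

Write points of $\mathbb R^d$ as $(x,y)$ with $y\in\mathbb R$. Let $B=[-1,1]^{d-1}$, and let $R$ be the ring of quotients of polynomials in $x$ whose denominators do not vanish on $B$. A *patch* for a set $M'\subset M$ consists of a monic $h\in R[y]$ of positive degree, a map $g\in R[y]^S$, and a compact convex body $Z$ in the interior of $B\times\mathbb R$, such that

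1. $g$ maps $Z$, and every zero of $h$ in $B\times\mathbb R$, into $U$;
2. $M'\subset f((g+hw)(Z))$ whenever $w:Z\to\mathbb R^S$ is sufficiently small in the $C^1$ norm.

By Lemma 3 in the Appendix, $M$ is a finite union of sets with patches $(h_i,g_i,Z_i)$.

We first join the patches. The complex roots of $h_i(x,\cdot)$ are bounded uniformly over $x\in B$. After translating the patches far apart in $y$, no two of these polynomials share a complex root for any $x\in B$, and the compact sets $L_i=Z_i\cup\{h_i=0\}\subset B\times\mathbb R$ are disjoint. The pairwise resultants of the $h_i$ are then units of $R$. The Chinese remainder theorem gives $g\in R[y]^S$ with $g\equiv g_i\pmod{h_i}$ for every $i$. Put $h=\prod_i h_i$.

Since $U$ is open and convex, a partition of unity gives a smooth map $\gamma:B\times\mathbb R\to U$ equal to $g_i$ near $L_i$. The quotient $(\gamma-g)/h$ extends smoothly across the zeros of $h$. Thus $\gamma=g+hw$ with $w$ smooth.

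We next remove the denominators. Let $q(x)$ be a common denominator of the coefficients of $g$ and $h$, with no zeros on $B$. Write $h=y^k+\sum_{j=1}^k a_j(x)y^{k-j}$, and consider the diffeomorphism $\omega(x,y)=(x,y+q(x)^{-2})$ of $B\times\mathbb R$. Then

$$H=q^{2k}\,(h\circ\omega)=(q^2y+1)^k+\sum_{j=1}^k q^{2j}a_j\,(q^2y+1)^{k-j}$$

is a polynomial congruent to $1$ modulo $q$. Say $H=1-q\beta$, so that $1/q=\beta+H/q$. The map $g\circ\omega$ is polynomial in $x$, $y$ and $1/q$. Replacing $1/q$ by $\beta$ turns it into a polynomial map $g_0$, and changes it only by a smooth multiple of $H$. Therefore

$$\gamma\circ\omega=g_0+HW,\qquad W\text{ smooth}.$$

Finally, choose a box $B\times[-T,T]$ whose interior contains every $\omega^{-1}(Z_i)$. Approximate $W$ on this box in the $C^1$ norm by a polynomial map $\widetilde W$, and set $G=g_0+H\widetilde W$. For a sufficiently good approximation, $G$ maps the box into $U$. On $Z_i$ we have $G\circ\omega^{-1}=g_i+h_iw_i$, where

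$$w_i=q^{2k}\prod_{j\ne i}h_j\cdot\big((\widetilde W-W)\circ\omega^{-1}\big)$$

is as small as we please in the $C^1$ norm. By property 2, $f\circ G$ maps $\bigcup_i\omega^{-1}(Z_i)$ onto $M$.

The last assertion follows because positive polynomial maps are trees. $\square$

Cubes and closed balls of equal dimension are polynomial images of each other (Fernando & Ueno, 2023). Proposition 5 thus also answers their question about the smallest ball: whenever some ball maps polynomially onto a set, a ball of the dimension of that set does.

*Effects of Zero Probabilities*

The map $\Gamma$ exists for every model, but without positivity $\mathbf p\circ\Gamma$ need not come from a tree. Call $p\in M$ *pinned* if it is an isolated point of $\{p'\in M: p'_j=0\text{ whenever }p_j=0\}$.

**Proposition 6.** *A tree whose family has $k$ pinned distributions has at least $\log_2k$ parameters. Moreover:*

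1. *a $k$-gon that is the intersection of $\Lambda_J$ with a plane requires exactly $\lceil\log_2k\rceil$ parameters;*
2. *for every $S\ge2$, there is a two-dimensional model with three categories that requires exactly $S$ parameters.*

*Proof.* Let $p=\mathbf p(\theta)$ be pinned, and let $C$ be the face of the cube with $\theta$ in its relative interior. If $p_j(\theta)=0$, every term (2) of $p_j$ vanishes at $\theta$, and hence on all of $C$. Since $\mathbf p(C)$ is connected, it equals $\{p\}$. So each pinned distribution is the image of one of the $2^S$ corners.

In part 1 all $k$ vertices are pinned. For the upper bound let $S=\lceil\log_2k\rceil$. Follow a Hamiltonian cycle of the $S$-cube and assign the vertices of the polygon to its corners in cyclic order, repeating the last as needed. The tree that draws a corner and responds according to its vertex maps this cycle once around the boundary of the polygon. The cycle contracts within the cube, so no interior point is omitted.

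For part 2, let $p_3=S^{-1}\sum_s\theta_s(1-\theta_s)$ and $p_1=(1-p_3)\sum_s2^{-s}\theta_s$. These are the probabilities of a tree, and the Jacobian has generic rank two. The members of its family with $p_3=0$ are the $2^S$ distinct images of the corners, and all of them are pinned. $\square$

Together with Propositions 1 and 5, this establishes the claims about the $2\times3$ table made in the Introduction.

## Computational Issues

The Fisher metric is the Euclidean metric in the coordinates $2\sqrt{p_j}$. Let $\nu$ be $d$-dimensional Hausdorff measure in these coordinates. For a tree with $d$ parameters and family $M$, the area formula gives

$$\int\sqrt{|I(\theta)|}\,d\theta=\int_M n(p)\,d\nu(p), \tag{4}$$

where $n(p)$ counts the parameter values that yield $p$. The quantity that belongs in Equation (1) is $\nu(M)$, and (4) equals it exactly when the tree is identified. For the models excluded by Proposition 1, therefore, every tree with $d$ parameters overstates the complexity. For positive models the excess can be made arbitrarily small.

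**Proposition 7.** *For every positive model of dimension $d$ and every $\varepsilon>0$, there is an equivalent tree with $d$ parameters such that*

$$\nu(M)\le\int\sqrt{|I(\theta)|}\,d\theta<\nu(M)+\varepsilon .$$

*The distributions that this tree fails to identify have $\nu$-measure less than $\varepsilon$. If $d=1$, the tree can be chosen identified.*

*Proof.* Let $F=\mathbf p\circ\Gamma$ be as in Proposition 5. If $d=1$, the polynomial form of Lüroth's theorem (Schinzel, 2000) gives $F=c\circ u$, where $u$ is a polynomial and $c$ is a polynomial curve that is injective off a finite set. The restriction of $c$ to $u([0,1])$ gives an identified tree.

Let $d\ge2$, and let $\mu$ be the measure on the cube whose density is $\sqrt{|I|}$ for the map $F$. This density is continuous, by positivity. Choose a semialgebraic set $\Sigma$, with closure in the open cube, that $F$ maps bijectively onto $M$. Since $\overline\Sigma\setminus\Sigma$ has dimension less than $d$, we have $\mu(\overline\Sigma)=\nu(M)$. Cover $\overline\Sigma$ by the interiors of closed cubes $Q_1,\dots,Q_m\subset(0,1)^d$ with $\sum_k\mu(Q_k)<\nu(M)+\varepsilon$.

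Define a Lipschitz map $\tau$ on $[0,1]^{d-1}\times[0,2m-1]$ as follows. It maps the slab at heights $[2k-2,2k-1]$ affinely onto $Q_k$. In the next slab it contracts the top face of $Q_k$ to its center, moves along a segment, and expands to the bottom face of $Q_{k+1}$. These connecting slabs have null images, so $\det D\tau=0$ almost everywhere on them.

Smoothing and polynomial approximation give polynomial maps $\tau_j\to\tau$ uniformly, with uniformly bounded derivatives that converge almost everywhere. For large $j$ the image of $\tau_j$ lies in $(0,1)^d$, and it contains $\overline\Sigma$ by stability of the Brouwer degree on each affine slab. So $F\circ\tau_j$ defines a tree with family $M$. Its integral (4) tends to $\sum_k\mu(Q_k)$ by dominated convergence. The assertion on identification follows from $\int_M(n-1)\,d\nu<\varepsilon$. $\square$

Propositions 5 and 7 give no bound on the size of the tree, and the new parameters need not have a psychological interpretation. The tree for pattern VII and those of Proposition 4, by contrast, are explicit and can be entered directly into MPT software.

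## Conclusions

Passing from a redundant tree to an identified one involves two separate tasks. Removing the surplus parameters is always possible for positive models (Proposition 5), and can be prevented only by zero probabilities (Proposition 6). Identification can be prevented by the shape of the family alone (Proposition 1), and its possibility is now decided for three classes of constraints (Propositions 3 and 4). For a positive model, the FIA complexity is the infimum of Equation (1) over equivalent trees with the least number of parameters, and the infimum need not be attained (Proposition 7).

We have not classified the polytopes with identified trees beyond those three classes, nor determined the least number of parameters for every model with zeros.

## Appendix: Three Lemmas

We keep the notation of the proof of Proposition 5 and write composition by juxtaposition. Standard facts about semialgebraic sets are taken from Bochnak, Coste and Roy (1998). The Zariski closure $V$ of $f(\mathbb R^S)$ has dimension $d$. By Noether normalization we may fix a linear map $\pi:\mathbb R^J\to\mathbb R^d$ with finite fibers on $V$.

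Lemma 1 covers $M$ by smooth varieties of dimension $d$. Lemma 2 adapts the implicit function theorem of Tougeron (1972) to show that such a cover survives certain perturbations. Lemma 3 produces the patches by generic projection, as in Gabber's presentation lemma (Colliot-Thélène, Hoobler & Kahn, 1997). Related uses of projection appear in Bochnak and Kucharz (1984).

**Lemma 1.** *There are finitely many smooth irreducible affine varieties $X$ over $\mathbb R$, of dimension $d$, with morphisms $\phi:X\to\mathbb A^S$, such that each $X(\mathbb R)$ is compact, $\phi(X(\mathbb R))\subset K$, each $\pi f\phi$ is dominant, and the sets $f\phi(X(\mathbb R))$ cover $M$.*

*Proof.* The compact algebraic set

$$\mathbb T=\{(\theta,t)\in\mathbb R^{2S}:t_s^2=(\theta_s-\tfrac14)(\tfrac34-\theta_s)\text{ for all }s\}$$

projects onto $K$, and so maps onto $M$. Choose a semialgebraic subset of $\mathbb T$ that maps bijectively onto $M$. Its Zariski closure lies in $\mathbb T$ and has dimension $d$. Retain the irreducible components whose images in $M$ have dimension $d$.

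By Hironaka (1964), each retained component is the birational image of a smooth closed subvariety of some $\mathbb A^{2S}\times\mathbb P^n$. The real locus of this subvariety is closed in $\mathbb T\times\mathbb P^n(\mathbb R)$, hence compact. Delete the hypersurface on which the squares of the projective coordinates sum to zero. This removes no real point and leaves an affine variety $X$. Let $\phi$ be its projection to $\theta$.

The real locus of $X$ covers the component outside a set of dimension less than $d$. Hence $\pi f\phi$ is dominant, and the union of the sets $f\phi(X(\mathbb R))$ is a closed subset of $M$ whose complement has dimension less than $d$. But every nonempty relatively open subset of $M$ contains the image of a nonempty open subset of $\mathbb R^S$, and so has dimension $d$. The complement is therefore empty. $\square$

**Lemma 2.** *Let $\phi$ and $e_0$ be analytic maps from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^S$, with $e_0(0)=0$ and $De_0(0)=0$. Put $F=\pi f\phi$ and $\delta=\det DF$. For every small closed ball $Z$ about $0$, there is a neighborhood $O$ of $0$ such that*

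$$f\phi(O)\subset f\big((\phi+\delta^2e)(Z)\big)$$

*for all $e$ sufficiently close to $e_0$ in $C^1(Z)$.*

*Proof.* For $t\in[0,1]$ let $\phi_t=\phi+t\delta^2e$. For small $z,u\in\mathbb R^d$ let $z'=z+\delta(z)u$. Then $\delta(z')=\delta(z)(1+\ell)$, where $\ell=\int_0^1D\delta(z+s\delta(z)u)\,u\,ds$. Taylor's formula gives

$$\pi f\phi_t(z')-F(z)=\delta(z)\,DF(z)\,u+\delta(z)^2\,\Psi, \tag{5}$$

where

$$\Psi=\int_0^1(1-s)\,D^2F(z+s\delta(z)u)[u,u]\,ds+t(1+\ell)^2\int_0^1D(\pi f)(\phi_{st}(z'))\,e(z')\,ds .$$

Both $\Psi$ and $\partial\Psi/\partial u$ are continuous in $(z,u,t,e)$, with $e\in C^1(Z)$. Both vanish for every $t$ when $z=u=0$ and $e=e_0$. Hence there is a small closed ball on which

$$u\mapsto-\operatorname{adj}(DF(z))\,\Psi$$

is a self-map with Lipschitz constant at most $\frac12$, for all $t$, all $z$ near $0$ and all $e$ near $e_0$. We may also arrange that $z'\in Z$ throughout.

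The fixed point $u_t$ is continuous in $t$, and $u_0=0$. At the fixed point the right side of (5) vanishes. The path $t\mapsto f\phi_t(z+\delta(z)u_t)$ therefore lies in a single fiber of $\pi$ on $V$. That fiber is finite, so the path is constant. Comparing $t=0$ with $t=1$ proves the lemma. $\square$

**Lemma 3.** *The set $M$ is a finite union of sets that have patches.*

*Proof.* Take $X$ and $\phi$ from Lemma 1, and a point $o\in X(\mathbb R)$. By compactness it suffices to find a patch for $f\phi(O)$, for some neighborhood $O$ of $o$. Embed $X$ in an affine space with origin $o$.

Since $\pi f\phi$ is dominant, the ideal locally generated by its Jacobian determinant contains a nonzero $\Delta\in\mathbb R[X]$. Choose a linear form $\lambda$ that does not vanish identically on $X$, and put

$$E=(\lambda\Delta)^2,\qquad \mathcal A=\mathbb R[X]/(E).$$

The hypersurface $E=0$ contains $o$, and $\mathcal A$ is Cohen–Macaulay of pure dimension $d-1$.

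Choose generic real linear forms $x=(x_1,\dots,x_{d-1})$. By Noether normalization, $\mathcal A$ is finite over $\mathbb R[x]$, and being Cohen–Macaulay it is locally free over $\mathbb R[x]$. By Bertini's theorem, together with generic transversality at $o$, the equations $x=0$ cut out a smooth curve in $X$.

This curve meets $E=0$ in finitely many complex points. A further generic linear form $y$ separates these points and is a local coordinate on the curve at each of them. Thus $y$ generates the algebra $\mathcal A/(x)$, which has a basis $1,y,\dots,y^{k-1}$ with $k\ge1$. By Nakayama's lemma and local freeness, the same elements form a basis of $\mathcal A[1/q]$ over $\mathbb R[x,1/q]$, for some $q\in\mathbb R[x]$ with $q(0)\ne0$. Hence

$$\mathcal A[1/q]\cong\mathbb R[x,1/q][y]/(h) \tag{6}$$

for a monic $h$ of degree $k$. Let $g\in\mathbb R[x,1/q][y]^S$ represent $\phi$ under this isomorphism.

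By (6), every real zero of $h$ at which $q\ne0$ comes from a real point of $X$, where $g$ agrees with $\phi$. So $g$ maps all such zeros, including the origin, into $K\subset U$. Choose a small cube about $x=0$ on which $q\ne0$. Then choose a small closed ball $Z$ about the origin, lying over the interior of this cube, with $g(Z)\subset U$. This gives property 1.

Near $o$ the functions $(x,y)$ are analytic coordinates on $X(\mathbb R)$. In these coordinates $\Delta$ is an analytic multiple of the Jacobian determinant $\delta$ of $\pi f\phi$. By (6), both $h$ and $g-\phi$ are analytic multiples of $E$. Since $\lambda(o)=0$, we can write

$$g+hw=\phi+\delta^2(e_0+\eta w),$$

where $\eta$ and $e_0$ are analytic and $e_0$ vanishes to second order at the origin. Lemma 2 now gives property 2 for $f\phi(O)$. Rescaling $x$ turns the small cube into $B$ and completes the proof. $\square$
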